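# A SHORT CONVERGENCE PROOF AND A CORRECTION FOR SMOOTHING MAJORIZATION IN $l_2$-$l_p$ MATRIX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Lu, Zhang and Wu for their smoothing majorization method. It asserts monotonicity, a sufficient decrease estimate, and stationarity of accumulation points. The first two assertions follow, at full strength, from one identity for quadratic functions. The third is false as stated: on a $2\times2$ matrix completion problem it fails for every admissible choice of the majorization parameters $\rho_k$. We give a short proof of it under the condition $\sum_k1/\rho_k=\infty$, and show that no weaker condition on these parameters alone suffices. The same proof covers the reweighted form of the method, for which all three assertions hold on every instance with any constant parameter.

**Key Words.** Low rank problem, Schatten $p$-quasi-norm, smoothing method, majorization method, stationarity, counterexample.

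## 1. Introduction

Recovering a low rank matrix from linear measurements is a basic task in collaborative filtering, computer vision and system identification. Since rank minimization is NP-hard, the rank is usually replaced by a function of the singular values. The nuclear norm gives a convex model. A closer, non-convex approximation is the $l_2$-$l_p$ model

$$
(\mathbf P)\qquad \underset{X\in\mathbb R^{m\times n}}{\text{minimize}}\quad F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p .
$$

Here $m\le n$, $\mathcal A$ is linear, $\tau>0$, $0<p<1$ and $\|X\|_p^p=\sum_{i=1}^m\sigma_i(X)^p$. Differentiating $F(tX)$ at $t=1$ shows that a local minimizer satisfies

$$
\mathcal A(X)^T(\mathcal A(X)-b)+\tau\|X\|_p^p=0. \tag{1.1}
$$

Lu, Zhang and Wu [1] call (1.1) the *first order necessary condition* of $(\mathbf P)$. They smooth $F$, treat the smoothing parameter $\epsilon$ as a variable, and minimize successive quadratic majorants with curvature parameters $\rho_k$. Their main result [1, Theorem 4.1] has three parts:

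1. The smoothed objective decreases.
2. The decrease is at least a quadratic form in the step.
3. If $0<|\epsilon^{k+1}/\epsilon^k|<1$ and the iterates lie in $\{X:F(X)\le F(X^0)\}$, then every accumulation point satisfies (1.1).

**Part 3 cannot be proved as stated, because it is false** (Theorem 4.1 below). The argument in [1] discards $\rho_k\langle X^{k+1}-X^k,X^k\rangle$ in a limit, and infers $\epsilon^k\to0$ from the strict decrease of $|\epsilon^k|$. Boundedness of $\{\rho_k\}$ would justify both steps, but it is not assumed and may be impossible to arrange.

We prove parts 1 and 2 as stated. We prove part 3 under the condition $\sum1/\rho_k=\infty$, which is weaker than boundedness and is sharp, and we drop the level set hypothesis. The proof uses no result of [1]. It needs neither the symmetric embedding and spectral derivative formula used there nor the calculations in the appendices. It rests on concavity and one application of the Cauchy–Schwarz inequality.

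Several ingredients come from earlier work. The weighted quadratic bound in Lemma 2.1 underlies iteratively reweighted least squares (IRLS); see Mohan and Fazel [3] and Lai, Xu and Yin [4]. Multiplying the gradient by the variable to remove its singularity is the idea behind the stationarity conditions of Chen, Xu and Ye [5] and of Z. Lu and Y. Zhang [6]. Trapping iterates by comparing step length with decrease is a standard device; see Absil, Mahony and Andrews [7]. The closest precedent we know for our counterexample is due to Krämer [8, Example 3.11], who shows that log-det IRLS can stall when the smoothing parameter is reduced too quickly.

A journal version [2] of [1] appeared later. We have not been able to consult it, but recall that it uses a reweighted model like Method (W) below. We claim no priority for that iteration, and our correction concerns only the text [1].

Section 2 treats the smoothing function and determines the admissible parameters. Section 3 proves the convergence theorem and its sharpness. The counterexample is in Section 4, and Section 5 concludes.

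## 2. The Smoothing Function

### 2.1 Differential properties

Write $z=(\epsilon,X)$, with the Euclidean inner product and norm $|z|^2=\epsilon^2+\|X\|_F^2$. The smoothing function of [1] is $F(z)=F_1(X)+F_2(z)$, where

$$
F_1(X)=\frac12\|\mathcal A(X)-b\|_2^2,\qquad F_2(z)=\frac\tau p\operatorname{tr}(XX^T+\epsilon^2I)^{p/2}.
$$

For $\epsilon\ne0$, define a matrix $W(z)$ and a self-adjoint operator $\mathcal W_z$ by

$$
W(z)=(XX^T+\epsilon^2I)^{p/2-1},\qquad \mathcal W_z(\delta,H)=\big(\delta\operatorname{tr}W(z),\ W(z)H\big).
$$

The eigenvalues of $W(z)$ are $(\sigma_i(X)^2+\epsilon^2)^{p/2-1}$. Therefore

$$
0\prec\mathcal W_z\preceq(\operatorname{tr}W(z))I,\qquad \operatorname{tr}W(z)\ge|z|^{p-2},\qquad \tau\langle\mathcal W_zz,z\rangle=pF_2(z). \tag{2.1}
$$

**Lemma 2.1** *If $\epsilon\neq0$, then $\nabla F_2(z)=\tau\mathcal W_zz$, and for every $d$,*

$$
F_2(z+d)\le F_2(z)+\tau\langle\mathcal W_zz,d\rangle+\frac\tau2\langle\mathcal W_zd,d\rangle. \tag{2.2}
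$$

**Proof.** We follow the usual proof of Klein's trace inequality. Put $a=p/2$, $d=(\delta,H)$, and

$$
S=XX^T+\epsilon^2I,\qquad T=(X+H)(X+H)^T+(\epsilon+\delta)^2I.
$$

Let $\{u_i\}$ be an orthonormal eigenbasis of $S$. Apply Jensen's inequality, and then bound the concave function $t^a$ by its tangent at each eigenvalue of $S$:

$$
\operatorname{tr}T^a\le\sum_i(u_i^TTu_i)^a\le\operatorname{tr}S^a+a\operatorname{tr}\big(S^{a-1}(T-S)\big).
$$

Expanding $T-S$ gives (2.2). Since $S\succ0$, $F_2$ is smooth near $z$. The two sides of (2.2) touch at $d=0$, so their gradients agree there. □

### 2.2 Lower bound for the majorization parameter

The method of [1] requires a parameter $\rho$ such that

$$
F_2(z+d)\le F_2(z)+\langle\nabla F_2(z),d\rangle+\frac{\tau\rho}2|d|^2 \tag{2.3}
$$

whenever the first component of $z+d$ is nonzero.

**Lemma 2.2** *For $\epsilon\ne0$, this requirement holds if and only if $\rho\ge\operatorname{tr}W(z)$. In that case (2.3) holds for all $d$.*

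**Proof.** Sufficiency follows from (2.1) and (2.2). For necessity take $d=(-2\epsilon,0)$. Since $F_2$ is even in $\epsilon$, (2.3) becomes $0\le2\tau\epsilon^2(\rho-\operatorname{tr}W(z))$. □

## 3. The Majorization Method and Its Convergence

We treat two methods together. Method (S), with scalar curvature, is the method of [1]. Method (W) is its reweighted form.

**Step 0.** Choose $z^0=(\epsilon^0,X^0)$ with $\epsilon^0\ne0$, and set $k=0$.

**Step 1.** Define $M_k$ by the rule of the chosen method:

- **(S)** $M_k=\rho_kI$, where $\rho_k$ satisfies (2.3) at $z^k$;
- **(W)** $M_k=\mathcal W_{z^k}+\rho_kI$, where $\{\rho_k\}$ is any sequence with $\inf_k\rho_k>0$.

**Step 2.** Let $z^{k+1}$ minimize the strictly convex quadratic

$$
Q_k(z)=F_1(X)+F_2(z^k)+\langle\nabla F_2(z^k),z-z^k\rangle+\frac\tau2\langle M_k(z-z^k),z-z^k\rangle .
$$

Increase $k$ by one and return to Step 1.

Write $W_k=W(z^k)$. For Method (S), the equation $\nabla Q_k(z^{k+1})=0$ reads

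$$
\begin{aligned}
&\mathcal A^*(\mathcal A(X^{k+1})-b)+\tau W_kX^k+\tau\rho_k(X^{k+1}-X^k)=0,\\
&\epsilon^{k+1}=\omega_k\epsilon^k,\qquad \omega_k=1-\operatorname{tr}W_k/\rho_k .
\end{aligned} \tag{3.1}
$$

By Lemma 2.2, $\omega_k\in[0,1)$. The hypothesis $0<|\omega_k|<1$ of [1] thus says exactly that $\rho_k>\operatorname{tr}W_k$, so that the next iteration is defined. We call such parameters *admissible*. Method (W) is always defined, since it gives $\epsilon^{k+1}=\rho_k\epsilon^k/(\rho_k+\operatorname{tr}W_k)\ne0$.

**Theorem 3.1** *Let $\{z^k\}$ be generated by Method (S) or Method (W).*

(1) *The sequence $\{F(z^k)\}$ is nonincreasing.*

(2) *At every step,*
$$
F(z^k)-F(z^{k+1})\ge\frac12\|\mathcal A(X^{k+1}-X^k)\|_2^2+\frac{\tau\rho_k}2\Big(\|X^{k+1}-X^k\|_F^2+(\epsilon^{k+1}-\epsilon^k)^2\Big).
$$

(3) *Suppose that $\sum_k1/\rho_k=\infty$, with admissible parameters in the case of (S). Then $\{X^k\}$ is bounded, $\epsilon^k\to0$, and every accumulation point of $\{X^k\}$ satisfies (1.1).*

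**Proof.** (1), (2). Put $d^k=z^{k+1}-z^k$ and $\Delta_k=F(z^k)-F(z^{k+1})$. The Hessian $B_k$ of $Q_k$ defines the norm

$$
\|v\|_k^2:=\langle B_kv,v\rangle=\|\mathcal A(H)\|_2^2+\tau\langle M_kv,v\rangle,\qquad v=(\delta,H).
$$

By Lemmas 2.1 and 2.2, $Q_k\ge F$. The two functions have the same value and gradient at $z^k$. Since $z^{k+1}$ minimizes the quadratic $Q_k$,

$$
\nabla F(z^k)=-B_kd^k,\qquad \Delta_k\ge Q_k(z^k)-Q_k(z^{k+1})=\tfrac12\|d^k\|_k^2. \tag{3.2}
$$

As $M_k\succeq\rho_kI$, this proves (1) and (2).

(3) Subadditivity of $t^{p/2}$ gives $F(z)\ge\frac\tau p|z|^p$. Hence $\{z^k\}$ is bounded and $\sum_k\Delta_k<\infty$. Also $\inf_k\rho_k>0$; for (S) this follows from $\rho_k\ge\operatorname{tr}W_k\ge|z^k|^{p-2}$.

Let $h(s,t)=s^2(s^2+t^2)^{p/2-1}$ and $h(0,0)=0$. Since $0\le h(s,t)\le|s|^p$, the function $h$ is continuous. Therefore so is

$$
r(z):=\Big|\mathcal A(X)^T(\mathcal A(X)-b)+\tau\sum_{i=1}^mh(\sigma_i(X),\epsilon)\Big|+\tau\sum_{i=1}^mh(\epsilon,\sigma_i(X)).
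$$

We have $r(z)=0$ exactly when $\epsilon=0$ and $X$ satisfies (1.1). By boundedness, it suffices to show that $r$ vanishes at every accumulation point of $\{z^k\}$.

By Lemma 2.1, $r(z^k)=\langle\nabla F(z^k),v^k\rangle$ for $v^k=(\epsilon^k,\pm X^k)$ with a suitable sign. By (2.1), there is a constant $C$ such that

$$
\|v^k\|_k^2=\|z^k\|_k^2\le\|\mathcal A(X^k)\|_2^2+pF_2(z^k)+\tau\rho_k|z^k|^2\le C\rho_k .
$$

The Cauchy–Schwarz inequality and (3.2) now give

$$
r(z^k)^2\le\|d^k\|_k^2\|v^k\|_k^2\le2C\rho_k\Delta_k,\qquad |d^k|^2\le\frac{2\Delta_k}{\tau\rho_k}. \tag{3.3}
$$

Suppose that $r(z^*)>0$ at an accumulation point $z^*$. Then $r$ is bounded away from zero on some ball $U=\{z:|z-z^*|<\eta\}$. The first inequality in (3.3), followed by the second, yields a constant $C'$ with

$$
1/\rho_k\le C'\Delta_k\quad\text{and}\quad|d^k|\le C'\Delta_k\qquad\text{whenever }z^k\in U. \tag{3.4}
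$$

Choose $K$ with $|z^K-z^*|+C'\sum_{k\ge K}\Delta_k<\eta$. By induction, the bound on $|d^k|$ keeps $z^k$ in $U$ for all $k\ge K$. Summing the bound on $1/\rho_k$ then gives $\sum_k1/\rho_k<\infty$, a contradiction. □

For Method (W) with any constant $\rho_k=\rho>0$, all three conclusions therefore hold for every instance and every starting point with $\epsilon^0\neq0$. For Method (S), the added condition is the weakest possible condition on $\{\rho_k\}$ alone.

**Proposition 3.2** *Let $\rho_k>0$ and $s:=\sum_k1/\rho_k<\infty$. There are an instance and a starting point for which these parameters are admissible, $F(X^k)\le F(X^0)$ for all $k$, and Method (S) converges to a point violating (1.1).*

**Proof.** Take $m=n=1$, $\mathcal A=0$, $b=0$, and $z^0$ with nonzero components and $|z^0|=1+2s$. Then (3.1) becomes $z^{k+1}=\omega_kz^k$ with $\omega_k=1-|z^k|^{p-2}/\rho_k$. If $|z^k|\ge1+s$, then $0<1-\omega_k\le s/(1+s)<1$ and

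$$
|z^{k+1}|=|z^k|-|z^k|^{p-1}/\rho_k\ge|z^k|-1/\rho_k .
$$

By induction, $|z^k|\ge1+2s-\sum_{j<k}1/\rho_j\ge1+s$ for all $k$. So the parameters are admissible, and $X^k=t_kX^0$ with $t_k$ decreasing to some $t>0$. At the limit, the left side of (1.1) is $\tau|tX^0|^p>0$. □

The condition can be met by Method (S). For example, take $m=n=1$, $\mathcal A=I$, $b=X^0=2$, $\tau=1$ and $\rho_k=2$. Then $X^{k+1}=(2X^k+2-W_kX^k)/3$ stays in $[1,2]$, and $W_k\le1<\rho_k$. However, for (S) the condition excludes low rank limits. This is our reason for including (W).

**Proposition 3.3** *For Method (S), under the hypotheses of Theorem 3.1(3), every accumulation point of $\{X^k\}$ has rank $m$.*

**Proof.** Suppose that $z^*=(0,X^*)$ is an accumulation point with $\sigma_m(X^*)=0$. As $z\to z^*$ with $\epsilon\ne0$,

$$
|\mathcal W_zz|^2\ge(\sigma_m(X)^2+\epsilon^2)^{p-1}\to\infty,
$$

while $\nabla F_1$ stays bounded. Hence $|\nabla F(z^k)|\ge1$ for all iterates in some ball about $z^*$.

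For (S), every unit vector $v$ satisfies $\|v\|_k^2\le\|\mathcal A\|^2+\tau\rho_k\le C\rho_k$, after enlarging $C$. So (3.3) holds with $|\nabla F(z^k)|$ in place of $r(z^k)$. This gives (3.4) and the same contradiction. □

## 4. A Counterexample from Matrix Completion

The application in [1] is the problem

$$
(\mathbf{MC})\qquad \text{minimize}\quad\frac12\|\mathcal P_\Omega(X-X_R)\|_2^2+\frac\tau p\|X\|_p^p,
$$

where $\mathcal P_\Omega$ samples the entries in $\Omega$. There the method starts from the observed entries, with $\epsilon^0=1$, and uses $\rho_k=10^6\operatorname{tr}W_k$. We keep this starting point and allow any admissible parameters, including that choice.

**Theorem 4.1** *Let $p\in(0,1)$, $\tau>1$, $m=n=2$ and $X_R=\operatorname{Diag}(2,0)$, with all four entries observed. Run Method (S) from $X^0=X_R$, $\epsilon^0=1$ with any admissible parameters. Then $F(X^k)\le F(X^0)$ for all $k$, and $\{X^k\}$ converges to a matrix that violates (1.1).*

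**Proof.** Here $\mathcal A^*\mathcal A=I$, so (3.1) preserves the form $X^k=\operatorname{Diag}(x_k,0)$. We have $0<\epsilon^{k+1}<\epsilon^k\le1$ and

$$
W_k=\operatorname{Diag}\big(w_k,(\epsilon^k)^{p-2}\big),\qquad w_k=\big(x_k^2+(\epsilon^k)^2\big)^{p/2-1}.
$$

With $e_k=2-x_k$, (3.1) gives

$$
e_{k+1}=\frac{\tau\rho_k}{1+\tau\rho_k}\Big(e_k+\frac{w_kx_k}{\rho_k}\Big),\qquad
\epsilon^k-\epsilon^{k+1}\ge\frac{(\epsilon^k)^{p-1}}{\rho_k}\ge\frac1{\rho_k}.
$$

If $0\le e_k\le1$, then $0<w_kx_k\le x_k^{p-1}\le1$, and hence

$$
0\le e_{k+1}\le e_k+\epsilon^k-\epsilon^{k+1}.
$$

Since $e_0=0$ and $\epsilon^0=1$, induction shows that $e_k\ge0$ and that $e_k+\epsilon^k$ is nonincreasing and at most $1$. Both $e_k+\epsilon^k$ and $\epsilon^k$ converge. Thus $x_k$ lies in $[1,2]$ and converges.

Let $\varphi(x)=F(\operatorname{Diag}(x,0))$. For $x\in[1,2]$, the left side of (1.1) at $\operatorname{Diag}(x,0)$ is

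$$
x\varphi'(x)=x(x-2)+\tau x^p\ge\tau-1>0 .
$$

So the limit violates (1.1). Moreover $\varphi$ increases on $[1,2]$, so $F(X^k)\le\varphi(2)=F(X^0)$. □

Every hypothesis of [1, Theorem 4.1(3)] holds in this example. The restriction $\tau>1$ is only a normalization. Multiplying $X_R$ and $z^0$ by $c>0$, $\tau$ by $c^{2-p}$ and $\rho_k$ by $c^{p-2}$ multiplies every iterate by $c$, and the left side of (1.1) by $c^2$.

## 5. Concluding Remarks

The two descent assertions of [1, Theorem 4.1] follow from (3.2). Its stationarity assertion is false, and no rule for choosing admissible parameters restores it on all instances. The reason is that a zero singular value forces $\rho_k\ge|\epsilon^k|^{p-2}$, which slows the iteration in every direction. The assertion becomes true under the sharp condition $\sum1/\rho_k=\infty$. With the reweighted model this condition can always be met, and the same proof gives all three assertions with no assumption on the data or on the rank of the limit.
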